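# HiPPO Matrices with General Weights: Universal Eigenvalue Asymptotics over the Whole Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models are initialized with the eigenvalues of the normal part of the HiPPO matrix. Takabatake and Yaguchi recently determined the $n$-th largest frequency up to $o(1)$, for the Legendre weight and fixed $n$. In this paper we remove both restrictions. For every Jacobi weight multiplied by a positive $C^4$ function, one explicit formula gives all the frequencies in state dimension $N$ with error $O(n/N)$, and this error is optimal for the class. The formula is universal: the smooth factor enters only through a shift of $N$. We also obtain the leading order, uniformly in $n$, when the factor is merely continuous.

## 1. Introduction

Among deep learning architectures for time series, State Space Models (SSMs) are distinguished by a hidden state that obeys a linear differential equation. The Linear State Space Layer (LSSL) (Gu et al., 2021) and S4 (Gu et al., 2022b) initialize this equation with the HiPPO matrix (Gu et al., 2020), which is derived from Legendre polynomials. Diagonal models retain only the normal part of that matrix (Gupta et al., 2022; Gu et al., 2022a; Smith et al., 2023), so its eigenvalues are the frequencies from which training starts.

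Gu et al. (2022a) conjectured the asymptotic size of these frequencies. Takabatake & Yaguchi (2026) obtained a two-term formula for each fixed index and suggested extending the analysis to other matrices. Two questions remain. One concerns indices that grow with the state dimension, since a diagonal model uses all of its eigenvalues. The other is how the formula depends on the choice of Legendre polynomials.

We answer both with one theorem. The proof separates the skew-symmetric part into a separable matrix and a bounded remainder. The eigenvalues of the separable matrix are determined by a scalar phase recursion, which we compare with the phase of a pair of Bessel functions.

**Contributions**

- For weights $x^\beta(1-x)^\alpha e^{V(x)}$ with $\alpha,\beta>-1$ and $V\in C^4$, we determine every frequency with error $O(n/N)$ (Theorem 5.2). This error is attained (Proposition 5.4).
- We extend the two-term formula to all these weights and show that its error tends to zero exactly when $n=o(N^{2/3})$ (Corollary 5.3).
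- For continuous $V$, we obtain a uniform leading-order law and a limiting spectral density that does not depend on the weight (Theorem 5.1).

## 2. Background

### 2.1. LSSL and the HiPPO Matrix

An LSSL discretizes the equation $h'=Ah+Bu$ and applies a linear readout. The HiPPO matrix $A^{\rm hippo}$ is the lower-triangular matrix, indexed by $0\le k,l<N$, with diagonal entries $-(k+1)$ and entries $-\sqrt{(2k+1)(2l+1)}$ for $k>l$. The input vector is $B^{\rm hippo}_k=\sqrt{2k+1}$.

### 2.2. Eigenvalues of the Normal Part

Put $A^{\rm skew}=\frac12(A-A^\top)$. The normal part is $A^{\rm skew}-\frac12I$. Let $\tau_n^{(N)}$ be the $n$-th largest eigenvalue of the Hermitian matrix $iA^{\rm skew}$. It is nonnegative for $n\le N/2$, and $-\frac12\pm i\tau_n^{(N)}$ are eigenvalues of the normal part.

**Theorem 2.1** (Takabatake & Yaguchi, 2026, Theorem 5.5). *For $A=A^{\rm hippo}$ and fixed $n$,*
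$$\tau_n^{(N)}=\frac{N^2}{(2n-1)\pi}-\frac{(2n-1)\pi}{6}+o(1)\qquad(N\to\infty).$$

### 2.3. Orthonormal Polynomials and Bessel Zeros

We work on $[0,1]$ with weights
$$w(x)=x^\beta(1-x)^\alpha e^{V(x)},\qquad \alpha,\beta>-1,$$
where $V$ is real and continuous. The orthonormal polynomials $p_k$, with positive leading coefficients, satisfy $p_k(1)>0$ and
$$xp_k=a_{k+1}p_{k+1}+b_kp_k+a_kp_{k-1}.$$
For a function $f$, write
$$f_{kl}=\int_0^1fp_kp_lw\,dx,\qquad [f]=\frac1\pi\int_0^1\frac{f(x)\,dx}{\sqrt{x(1-x)}}.$$

Set $\nu=(\alpha-1)/2$, and let $j_n$ be the $n$-th positive zero of the Bessel function $J_\nu$. Then $j_n=n\pi+O(1)$, and $j_n=(n-\frac12)\pi$ when $\alpha=0$ (Olver et al., 2010, Chapter 10). Constants in $O(\cdot)$ and $\asymp$ depend only on $w$ unless stated otherwise.

## 3. Related Work

### 3.1. Spectra of Diagonal State Space Models

The closest work is Takabatake & Yaguchi (2026). They find the leading order from a continuous limit, and the constant term from an exact equation involving a sum of arctangents. Our phase recursion reduces to their equation when $w=1$. When $\alpha\ne0$ the recursion is nonlinear, and when $V$ is nonconstant the matrix is in general no longer separable. Yu et al. (2024) compare the transfer functions of the diagonal and full Legendre models and locate the last spike at frequency $\Theta(N^2)$.

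### 3.2. Memory Representations for Other Polynomials

Gu et al. (2020; 2023) allow general measures and bases, and the matrices studied here belong to their framework. Low-rank off-diagonal structure is known for Jacobi HiPPO matrices (Gu et al., 2021) and for related differentiation matrices (Iserles, 2025). We use structure of this kind to determine eigenvalues.

### 3.3. Markov Inequalities and Determinants

The first zero of $J_{(\alpha-1)/2}$ already appears in the sharp $L^2$ Markov inequality, for Jacobi weights in Aptekarev et al. (2015) and for generalized Jacobi weights in Totik (2019). Those results give the leading order of the largest singular value of differentiation. Aptekarev et al. also proceed by matching a difference equation to a Bessel equation.

In the monomial basis, our characteristic polynomial is proportional to $\det\big((2\lambda+l-k)\int x^{k+l}w\big)$. For $V=0$, Ishikawa et al. (2012, Corollary 1.5) evaluate this determinant as a continuous Hahn polynomial. We do not use their evaluation.

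### 3.4. Asymptotic Methods

The identities (10) below are versions of the Freud and ladder relations for orthogonal polynomials (Magnus, 1995; Chen & Ismail, 2005). For analytic $V$, complete expansions of $a_k$ and $b_k$ are due to Kuijlaars et al. (2004). We derive the estimates needed for $C^4$ weights directly. Our phase is a discrete Prüfer variable, and we accumulate its local errors by the usual telescoping argument for one-step methods.

## 4. HiPPO Matrix of a General Weight

### 4.1. Definition

**Definition 4.1.** *Let $D_{kl}=\int_0^1xp_k'p_lw\,dx$ for $0\le k,l<N$. The HiPPO matrices of $w$ are $A^w=-(I+D)$ and $B^w=(p_k(1))_k$.*

Differentiation shows that $(e^{tA^w}B^w)_k=e^{-t}p_k(e^{-t})$. The state therefore consists of the coefficients of the input history in the system $(p_kw)(e^{-t})$, which is orthonormal for the measure $e^{-t}dt/w(e^{-t})$. The weight $w=1$ gives $A^{\rm hippo}$ and $B^{\rm hippo}$.

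From now on, $A^{\rm skew}$ and $\tau_n^{(N)}$ refer to $A^w$.

### 4.2. Decomposition of the Skew-Symmetric Part

Assume $V\in C^4[0,1]$ and put $g=xV'$. For polynomials $q$, define
$$L(q)=\int_0^1\big(xq'+(\alpha+\beta+1+g)q\big)w\,dx.$$
We use the notation
$$\varphi_k=L(p_k),\quad \psi_k=p_k(1),\quad d_k=\tfrac12\varphi_k\psi_k,\quad \rho_k=\varphi_k/\psi_k,$$
$$K_k=\sum_{l<k}\psi_l^2,\qquad t_k=a_k(\varphi_{k-1}\psi_k+\varphi_k\psi_{k-1}).$$

**Proposition 4.2.** *We have $D_{kl}=\varphi_k\psi_l-g_{kl}$ for $k>l$. Hence $A^{\rm skew}=A^{\rm sep}+E$, where both summands are skew-symmetric and*
$$A^{\rm sep}_{kl}=-\tfrac12\varphi_k\psi_l,\qquad E_{kl}=\tfrac12g_{kl}\qquad(k>l).$$
*Moreover,*
$$2d_k=2k+\alpha+\beta+1+g_{kk},\qquad a_k(\varphi_{k-1}\psi_k-\varphi_k\psi_{k-1})=\alpha.\tag{1}$$

*Proof.* Given in Appendix B.

The asymptotics of these quantities involve the constants
$$\kappa=\frac{\alpha+\beta}{2}+\frac1{2\pi}\int_0^1V'(x)\sqrt{\frac{x}{1-x}}\,dx,\qquad \delta=\frac{\alpha^2-\beta^2}{4}.$$

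**Proposition 4.3.** *Write $m=m_k=k+\kappa$. As $k\to\infty$, we have $a_k\to\frac14$ and*
$$d_k=m+\tfrac12+O(k^{-2}),\qquad t_k=m+\delta/m+O(k^{-2}),\tag{2}$$
$$(1+\alpha)\rho_kK_k=m^2-\alpha m+\delta+O(k^{-1}).\tag{3}$$
*Also, uniformly in $k$ and $N$,*
$$\sum_l(1+|k-l|)\,|E_{kl}|=O(1).\tag{4}$$

*Proof.* Given in Appendix C.

## 5. Analysis of the Eigenvalues

The function
$$\Phi(y)=\int_0^1\arctan\frac ty\,dt=\arctan\frac1y-\frac y2\log(1+y^{-2})$$
decreases from $\pi/2$ to $0$ on $(0,\infty)$. Let $\Psi$ be its inverse, extended by zero to $[\pi/2,\infty)$.

### 5.1. Leading-Order Analysis

**Theorem 5.1.** *If $V$ is continuous, then*
$$\lim_{N\to\infty}\ \max_{1\le n\le N/2}\ \frac n{N^2}\left|\tau_n^{(N)}-N\,\Psi\!\left(\frac{j_n}N\right)\right|=0.$$

*Proof.* Given in Appendix F.

In particular, $\tau_n^{(N)}\sim N^2/(2j_n)$ whenever $n=o(N)$. If $n/N\to\xi>0$, then $\tau_n^{(N)}/N\to\Psi(\pi\xi)$. Thus the eigenvalues of $iA^{\rm skew}/N$ have limiting density $\frac1{2\pi}\log(1+y^{-2})$ on $\mathbb R$, whatever the weight.

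### 5.2. Sharp Asymptotic Analysis

Our main result is the following.

**Theorem 5.2.** *Let $\alpha,\beta>-1$ and $V\in C^4[0,1]$. Put*
$$M=N+\kappa,\qquad \gamma=\frac{\alpha(2-\alpha)}{12}-\frac{\beta^2}{4}.$$
*There are constants $C$ and $N_0$, depending only on $w$, such that for all $N\ge N_0$ and $1\le n\le N/2$,*
$$\left|\tau_n^{(N)}-M\,\Psi\!\left(\frac{j_n}{M}\right)-\frac{\gamma}{2j_n}\right|\le C\,\frac nN.\tag{5}$$

*Proof.* Given in Appendix D.

The error is $o(1)$ for every $n=o(N)$ and is bounded over the whole spectrum. The function $V$ enters the approximation only through $\kappa$. Expanding $\Psi$ gives the analogue of Theorem 2.1, together with its exact range.

**Corollary 5.3.** *Under the same assumptions,*
$$\tau_n^{(N)}=\frac{(N+\kappa)^2+\gamma}{2j_n}-\frac{j_n}{3}+O\!\left(\frac nN+\frac{n^3}{N^2}\right).$$
*Along a sequence $n=n(N)\le N/2$, the remainder tends to zero if and only if $n=o(N^{2/3})$.*

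For $w=1$ we have $\kappa=\gamma=0$ and $2j_n=(2n-1)\pi$. Theorem 2.1 is the fixed-$n$ case for this weight.

**Proposition 5.4.** *Let $w=e^x$. If $n\to\infty$ and $n/N\to0$, the left side of (5) is $\asymp n/N$.*

*Proof.* Both statements are proved in Appendix E.

## 6. Comparison with Exact Eigenvalues

For $N=4$, the numbers $\pm\tau_1,\pm\tau_2$ are the roots of a polynomial $\tau^4-e_1\tau^2+e_2$. The table illustrates the formula for $V=0$ and is not used in the proofs.

| $(\alpha,\beta)$ | $(e_1,e_2)$ | Exact $\tau_1$ | $N^2/(2j_1)$ | Formula in (5) |
|---|---|---|---|---|
| $(0,0)$ | $(43/2,\ 105/16)$ | 4.603 | 5.093 | 4.589 |
| $(1,0)$ | $(25/2,\ 27/8)$ | 3.496 | 3.327 | 3.480 |
| $(2,0)$ | $(19/2,\ 189/80)$ | 3.040 | 2.546 | 3.025 |
| $(-\frac12,-\frac12)$ | $(29,\ 9/2)$ | 5.371 | 7.558 | 5.363 |

## 7. Conclusion

We extended the sharp eigenvalue formula for HiPPO from one weight and a fixed index to all smooth Jacobi-type weights and all indices. The exponent $\alpha$ selects the Bessel zeros, the two exponents determine $\gamma$, and the smooth factor only shifts the dimension. Since (5) bounds the absolute error, it gives no relative accuracy for frequencies of size $O(1)$. We have not studied how the resulting initializations perform in training.

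## A. Two Auxiliary Functions

Let $\Theta(s)$ be the continuous argument of $J_\nu(s)+iJ_{\nu+1}(s)$ for $s>0$, with $\Theta(0+)=0$.

**Lemma A.1.** *The function $\Theta$ extends to an odd analytic function near $0$, with $\Theta'(0)=1/(1+\alpha)$. It satisfies*
$$\Theta'=1-\frac{\alpha}{2s}\sin2\Theta,\qquad \Theta(j_n)=(n-\tfrac12)\pi.\tag{6}$$
*On $[0,\infty)$ we have $\Theta'\asymp1$, $\Theta''=O(1)$ and $\Theta(s)-s=O(1)$. In particular, $j_{n+1}-j_n\asymp1$.*

*Proof.* The behavior at $0$ follows from the series for $J_{\nu+1}/J_\nu$. The functions $X=\sqrt sJ_\nu$ and $Y=\sqrt sJ_{\nu+1}$ satisfy
$$X'=\frac\alpha{2s}X-Y,\qquad Y'=X-\frac\alpha{2s}Y.$$
This gives the differential equation in (6), and also $(s(X^2+Y^2)\Theta')'=X^2+Y^2$. The expression being differentiated vanishes at $0$, so $\Theta'>0$. This identifies $\Theta(j_n)$. The bounds follow from the differential equation and $j_n=n\pi+O(1)$. ∎

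**Lemma A.2.** *Near $0$ there is a convergent expansion*
$$\Psi(\sigma)=\frac1{2\sigma}-\frac\sigma3+\frac{4\sigma^3}{45}+O(\sigma^5).\tag{7}$$
*On $(0,\infty)$, the function $\Psi(\sigma)-1/(2\sigma)$ is Lipschitz, $\Psi=O(\sigma^{-1})$, and $\Psi'=O(\sigma^{-2})$.*

*Proof.* Invert the series $\Phi(y)=\frac1{2y}-\frac1{12y^3}+\frac1{30y^5}-\cdots$. Away from $\sigma=0$, use $\Psi'=-2/\log(1+\Psi^{-2})$ on $(0,\pi/2)$ and $\Psi=0$ thereafter. ∎

## B. The Proof of Proposition 4.2

The integral of $(x(1-x)qw)'$ over $[0,1]$ vanishes because $\alpha,\beta>-1$. Expanding the derivative gives
$$L((1-x)q)=\alpha\int_0^1qw\,dx.\tag{8}$$
For $l\le k$, write $p_l=\psi_l+(1-x)q$ with $\deg q<l$. Then (8) and orthogonality give $L(p_kp_l)=\varphi_k\psi_l$. By the definition of $L$,
$$L(p_kp_l)=D_{kl}+D_{lk}+(\alpha+\beta+1)\mathbb 1_{k=l}+g_{kl}.$$
Since $D$ is lower triangular with $D_{kk}=k$, the formulas for $D_{kl}$ and $d_k$ follow.

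Put $\mathcal K(x)=\sum_{l<k}\psi_lp_l(x)$, so that $\int\mathcal Kw=1$. The Christoffel–Darboux formula reads
$$(1-x)\mathcal K=a_k(\psi_kp_{k-1}-\psi_{k-1}p_k).\tag{9}$$
Applying $L$ gives the second identity in (1). ∎

## C. The Proof of Proposition 4.3

**Lemma C.1.** *Let $f\in C^3[0,1]$. Then $\sup_k\sum_l(1+|k-l|)|f_{kl}|<\infty$. If $|a_k-\frac14|+|b_k-\frac12|=O(k^{-q})$ for some $q\in\{0,1,2\}$, then*
$$f_{kk}=[f]+O(k^{-q}),\qquad f_{k,k-1}=[(2x-1)f]+O(k^{-q}),$$
*with constants that also depend on $f$.*

*Proof.* Expand $f=\sum_rc_rT_r(2x-1)$ in Chebyshev polynomials. Parseval's identity for the third derivative of $f((1+\cos\theta)/2)$ and the Cauchy–Schwarz inequality give $\sum r^2|c_r|<\infty$.

Multiplication by $2x-1$ is represented by a self-adjoint tridiagonal contraction $\mathcal J$. The entries of $T_r(\mathcal J)$ have modulus at most $1$ and vanish when $|k-l|>r$. This proves the first claim.

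For the second claim, the terms with $r>k/2$ contribute $O(k^{-2})$. For $r\le k/2$, row $k$ of $T_r(\mathcal J)$ is unchanged if we replace $\mathcal J$ by its principal submatrix $\mathcal J_1$ on the indices $\ge k/2$. Let $\mathcal J_0$ have the same indices, zero diagonal, and adjacent entries $\frac12$. Then $\Delta=\mathcal J_1-\mathcal J_0$ has norm $O(k^{-q})$.

With $U_r$ the Chebyshev polynomials of the second kind, the three-term recurrence gives
$$T_r(\mathcal J_1)-T_r(\mathcal J_0)=U_{r-1}(\mathcal J_1)\Delta+2\sum_{l=1}^{r-1}U_{r-1-l}(\mathcal J_1)\,\Delta\,T_l(\mathcal J_0).$$
This has norm at most $r^2\|\Delta\|$. The $(k,k)$ and $(k,k-1)$ entries of $T_r(\mathcal J_0)$ are $\mathbb 1_{r=0}$ and $\frac12\mathbb 1_{r=1}$. Summing over $r$ completes the proof, since $c_0=[f]$ and $c_1/2=[(2x-1)f]$. ∎

The first claim, applied to $g$, proves (4).

*Proof of (2).* Mark the quantities of the reflected weight $w(1-x)$ by a star. Then $p_k^*(x)=(-1)^kp_k(1-x)$, $a_k^*=a_k$ and $b_k^*=1-b_k$. We have
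$$\begin{aligned}t_k^2-\alpha^2&=16a_k^2d_kd_{k-1},\\ t_k+t_{k+1}&=4(1-b_k)d_k,\\ t_k+t_k^*&=2k+\alpha+\beta+2a_k(V')_{k,k-1}.\end{aligned}\tag{10}$$
The first identity follows from (1). The second follows from (1) and the three-term recurrence at $x=1$, multiplied by $\varphi_k$. For the third, put $P=p_kp_{k-1}$. Then
$$t_k-\alpha=2a_kL(P),\qquad t_k^*-\beta=-2a_kL^*(P(1-\cdot)),$$
and
$$L(P)-L^*(P(1-\cdot))=\int(P'+V'P)w=k/a_k+(V')_{k,k-1}.$$

Suppose the hypothesis of Lemma C.1 holds with exponent $q$, as it trivially does for $q=0$. By (1) and the lemma, $d_k=m+\frac12+O(k^{-q})$, and likewise for $d_k^*$ with $m^*=k+\kappa^*$. Since
$$m+m^*=2k+\alpha+\beta+\tfrac12[(2x-1)V'],\qquad m^2-m^{*2}=O(k),$$
the third and first identities give
$$t_k+t_k^*=m+m^*+O(k^{-q}),\qquad t_k^2-t_k^{*2}=m^2-m^{*2}+4\delta+O(k^{1-q}).$$
Dividing gives $t_k-t_k^*=m-m^*+2\delta/m+O(k^{-q})$, and therefore $t_k=m+\delta/m+O(k^{-q})$.

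The first two identities in (10) now yield the hypothesis with exponent $\min(q+1,2)$. Iterating gives (2). ∎

*Proof of (3).* By (9), $\mathcal K$ is an orthogonal polynomial of degree $k-1$ for $\tilde w=(1-x)w$, with squared norm $I=a_k\psi_k\psi_{k-1}$. Hence $\int x\mathcal K'\mathcal K\tilde w=(k-1)I$. Mark the quantities of $\tilde w$ by a tilde. Applying (8) to $\mathcal K^2$ and expanding $L$ gives
$$\alpha K_k=-K_k+I\,(2k+\alpha+\beta+\tilde g_{k-1,k-1})=-K_k+2I\tilde d_{k-1}.$$
We have $\tilde\kappa=\kappa+\frac12$, so (2) for $\tilde w$ gives $\tilde d_{k-1}=m+O(k^{-2})$. Also $2I\rho_k=t_k-\alpha$. Thus $(1+\alpha)\rho_kK_k=(t_k-\alpha)(m+O(k^{-2}))$, which proves (3). ∎

## D. The Proof of Theorem 5.2

Fix a sufficiently large $k_0$, and then a sufficiently small $z_0>0$, both depending only on $w$. In particular, $m_k\ge2$, $\varphi_k>0$ and $t_k>|\alpha|$ for $k\ge k_0$. Let $\tau_n^0$ be the $n$-th largest eigenvalue of $iA^{\rm sep}$.

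### D.1. The Phase Recursion

Define polynomials in $z$ by $X_0=1$, $Y_0=0$ and
$$X_{k+1}=X_k-\tfrac z2\varphi_k^2Y_k,\qquad Y_{k+1}=Y_k+\tfrac z2\psi_k^2X_k.$$
Each step has determinant $1+z^2d_k^2$. Put $\zeta_k=\psi_kX_k+i\varphi_kY_k$ and $\ell_k=\arctan(zd_k)$.

Let $\theta_k(z)$ be the continuous argument of $\zeta_k$, with $\theta_k(0)=0$. It is defined for all real $z$ when $k\ge k_0$, and for $|z|\le z_0$ when $k<k_0$. Near $0$ it is odd and analytic, with $\theta_k'(0)=\rho_kK_k/2$.

**Lemma D.1.** *For $N\ge k_0$, the function $\theta_N$ is strictly increasing. For $z>0$, we have $\tau_n^0=1/z$ if and only if $\theta_N(z)=(n-\frac12)\pi$. The corresponding eigenvector is proportional to*
$$f_k=\overline{\zeta_k}\prod_{l\le k}(1+izd_l)^{-1}.\tag{11}$$

*Proof.* Put $P_k=\sum_{l<k}\psi_lf_l$ and $Q_k=\sum_{k\le l<N}\varphi_lf_l$. The equation $iA^{\rm sep}f=z^{-1}f$ is
$$(i/z-d_k)f_k=\tfrac12(\varphi_kP_k-\psi_kQ_k).$$
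Starting from $P_0=0$, it gives inductively
$$(Q_k,P_k)=Q_0\,(X_k,iY_k)\prod_{l<k}(1+izd_l)^{-1},$$
and it gives (11) up to a factor. The remaining condition $Q_N=0$ is $X_N(z)=0$. These steps are reversible. Thus the positive eigenvalues are simple and are the reciprocals of the positive zeros of $X_N$.

The Wronskian $W_k=X_k\partial_zY_k-Y_k\partial_zX_k$ satisfies $W_0=0$ and
$$W_{k+1}=(1+z^2d_k^2)W_k+\tfrac12|\zeta_k|^2.$$
So $\theta_N'=\varphi_N\psi_NW_N/|\zeta_N|^2>0$, which identifies the index $n$. ∎

For $k\ge k_0$ we have $\psi_kX_{k+1}+i\varphi_kY_{k+1}=(1+izd_k)\zeta_k$, and (1) gives $\rho_{k+1}/\rho_k=(t_{k+1}-\alpha)/(t_{k+1}+\alpha)$. Consequently
$$\theta_{k+1}=F_k(\theta_k):=H_{k+1}(\theta_k+\ell_k),\qquad H_k(\theta)=\theta-\arctan\frac{\alpha\sin2\theta}{t_k+\alpha\cos2\theta}.\tag{12}$$
Indeed, $H_k$ is the continuous map that fixes $0$ and multiplies $\tan\theta$ by $(t_k-\alpha)/(t_k+\alpha)$. It satisfies
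$$t_k\sin(H_k(\theta)-\theta)+\alpha\sin(H_k(\theta)+\theta)=0,\qquad H_k'(\theta)=\frac{t_k^2-\alpha^2}{t_k^2+2\alpha t_k\cos2\theta+\alpha^2}.\tag{13}$$

### D.2. An Approximate Solution

Treat $m$ as a real variable and define
$$s(m)=\int_0^m\arctan(zt)\,dt,\quad \phi=\Theta(s),\quad u=\phi-s,\quad \mathsf S=\sin2\phi,\quad \mathsf C=\cos2\phi.$$
Put $\mu=\alpha^2/3-\delta$, so that $\gamma=\alpha/6-\mu$, and set
$$v=-\frac{\mu z}2+\frac{\alpha z\mathsf C}6+\frac\alpha2\Big(\mu-\frac1{12}\Big)\frac{\mathsf S}{m^2},\qquad \eta^\pm(m)=s(m)+(u+v)(m\pm\tfrac12).$$

Write $\epsilon=m^{-1}+|z|m$. We call $z$ *admissible* if either $0\le z\le1/m$, or $z$ lies in the complex disc $|z|\le c_0m^{-2}$. Here $c_0$ is a small constant, chosen so that these functions are analytic in $z$ on the disc of twice that radius.

**Lemma D.2.** *For $k\ge k_0$, $m=m_k$ and admissible $z$,*
$$\eta^+(m)=H_k(\eta^-(m))+O(\epsilon^3/m),\qquad \eta^+(m+1)=F_k(\eta^+(m))+O(\epsilon^3/m).$$

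*Proof.* Primes denote derivatives in $m$. Write $f=O_*(B)$ if $f^{(r)}=O(B\epsilon^r)$ for every fixed $r\ge0$. The estimates below persist when $m$ is moved by a bounded amount.

By (6), $u'=-\alpha\Lambda\mathsf S/m$, where $\Lambda=ms'/(2s)$ is an even analytic function of $zm$. We have
$$\Lambda=1-\tfrac16z^2m^2+O(\epsilon^4),\qquad \Lambda-1=O_*(\epsilon^2),\qquad s'=zm+O_*(\epsilon^3).$$
Since $\phi'=s'+u'$, induction on the order of the derivative gives $\mathsf S,\mathsf C=O_*(1)$. Hence $v=O_*(\epsilon/m)$. With $y=zm^2$ and $\Omega=y-\alpha\mathsf S$, we obtain
$$\begin{aligned}\phi'&=\Omega/m+O_*(\epsilon^3),\\ u'&=-\alpha\mathsf S/m+O_*(\epsilon^2/m),\\ u''&=\alpha(\mathsf S-2\mathsf C\Omega)/m^2+O_*(\epsilon^3/m),\\ u'''&=\alpha(-2\mathsf S+6\mathsf C\Omega+4\mathsf S\Omega^2-4\mathsf Cy+4\alpha\mathsf C^2\Omega)/m^3+O(\epsilon^4/m).\end{aligned}\tag{14}$$
Taylor's theorem gives
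$$\begin{aligned}\eta^+-\eta^-&=u'+v'+u'''/24+O(\epsilon^4/m),\\ \eta^++\eta^-&=2\phi+2v+u''/4+O(\epsilon^3/m).\end{aligned}\tag{15}$$
Using (2), we find
$$t_k\sin(\eta^+-\eta^-)+\alpha\sin(\eta^++\eta^-)=I_1+I_2+I_3+O(\epsilon^3),$$
where
$$I_1=mu'+\alpha\mathsf S,\quad I_2=\frac{\delta u'}m+\frac{mu'''}{24}-\frac{m(u')^3}6+\frac{\alpha\mathsf Cu''}4,\quad I_3=mv'+2\alpha\mathsf Cv.$$

The operator $m\partial_m+2\alpha\mathsf C$ sends $z$, $z\mathsf C$ and $\mathsf S/m^2$ respectively to
$$\frac{2\alpha\mathsf Cy}{m^2},\qquad \frac{2\alpha y-2\mathsf Sy^2}{m^2},\qquad \frac{2\mathsf Cy-2\mathsf S}{m^2},$$
up to $O(\epsilon^4)$. Combine this with (14), the expansion of $\Lambda$, and $\mathsf S^2+\mathsf C^2=1$. Up to $O(\epsilon^4)$, the result is
$$\begin{aligned}I_1&=\frac\alpha{m^2}\cdot\frac{\mathsf Sy^2}6,\\ I_2&=\frac\alpha{m^2}\Big(\big(\mu-\tfrac1{12}\big)\mathsf S+\frac{\mathsf Cy}{12}+\frac{\mathsf Sy^2}6-\frac{\alpha y}3\Big),\\ I_3&=-\frac\alpha{m^2}\Big(\big(\mu-\tfrac1{12}\big)\mathsf S+\frac{\mathsf Cy}{12}+\frac{\mathsf Sy^2}3-\frac{\alpha y}3\Big).\end{aligned}$$
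These three expressions sum to zero.

Both $\eta^+$ and $H_k(\eta^-)$ lie within $O(1/m)$ of $\eta^-$. In that neighborhood, the function $\xi\mapsto t_k\sin(\xi-\eta^-)+\alpha\sin(\xi+\eta^-)$ has derivative $m+O(1)$. By (13) it vanishes at $H_k(\eta^-)$. This proves the first estimate.

Finally, (2) and the midpoint rule give
$$\eta^-(m+1)-\eta^+(m)=s(m+1)-s(m)=\ell_k+O(|z|m^{-2}+|z|^3m).$$
This error is $O(\epsilon^3/m)$. The second estimate now follows from the first at $m+1$. ∎

### D.3. Propagation of the Error

**Lemma D.3.** *Fix $C_1$. Suppose that $k_0\le k\le N$, $0<z\le1/M$, $|\xi_k|\le C_1zm_k^2$, and $\xi_{l+1}=F_l(\xi_l)$ for $k\le l<N$. Then*
$$0<\frac{\partial\xi_N}{\partial\xi_k}\le C\Big(1+\frac1{zm_k^2}\Big),$$
*where $C$ depends only on $w$ and $C_1$.*

*Proof.* The derivative is $\prod_lF_l'(\xi_l)$. We split this product at $zm_l^2=c_1$, for a small constant $c_1$.

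Suppose first that $zm_l^2\le c_1$. If $-1<\alpha\le0$, then (13) gives $F_l'\le1+2/m_l$. If $\alpha>0$, then $H_{l+1}'\le1$ on $[-\pi/4,\pi/4]$. In that case induction gives
$$|\xi_l|+\ell_l\le|\xi_k|+\sum_{r=k}^l\ell_r\le Czm_l^2\le\pi/4$$
for small $c_1$, and so $F_l'(\xi_l)\le1$. In both cases this part of the product is $O(1+1/(zm_k^2))$.

For the other indices, write $m=m_l$. By (12) and (13),
$$\log F_l'(\xi_l)=-\frac{2\alpha\cos2\xi_l}m+O(m^{-2}+z),\qquad \xi_{l+1}-\xi_l=zm+O(m^{-1}+z^2m^2).$$
The second estimate implies
$$\frac{\cos2\xi_l}m=\frac{\sin2\xi_{l+1}}{2z(m+1)^2}-\frac{\sin2\xi_l}{2zm^2}+O\Big(\frac1{zm^3}+z\Big).$$
Over the range $\sqrt{c_1/z}<m\le1/z$, the telescoping terms and all the errors have bounded sums. This part of the product is therefore $O(1)$. ∎

**Proposition D.4.** *Let $N\ge k_0$ and $0<z\le z_0$.*

*(a) If $zM\le1$, then $\theta_N=O(zM^2)$ and $\theta_N=\eta^+(M)+O\big((M^{-1}+zM)^3\big)$.*

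*(b) If $zM\ge1$, then $\theta_N=s(M)+O(1+\log(zM))$.*

*Proof.* (a) We first make the approximation exact to first order in $z$. The definition of $\eta^+$ gives
$$2(1+\alpha)\,\partial_z\eta^+(m)\big|_{z=0}=(1+\alpha)m^2-\alpha(m+\tfrac12)^2+\delta+\tfrac\alpha4=m^2-\alpha m+\delta.$$
By (3), the number $\sigma_k=\partial_z(\theta_k-\eta^+(m_k))|_{z=0}$ is therefore $O(1/m_k)$.

On the disc $|z|\le c_0m_k^{-2}$, the residual $\eta^+(m_k+1)-F_k(\eta^+(m_k))$ is $O(m_k^{-4})$ by Lemma D.2. Its derivative at $z=0$ equals $H_{k+1}'(0)\sigma_k-\sigma_{k+1}$. Cauchy's estimate thus gives $\sigma_{k+1}-\sigma_k=O(m_k^{-2})$.

Put
$$\hat\theta_k=\eta^+(m_k)+z\sigma_k,\qquad R_k=\hat\theta_{k+1}-F_k(\hat\theta_k).$$
The correction changes the residual by $O(|z|m_k^{-2})$, so still $R_k=O(\epsilon^3/m_k)$. The function $R_k$ is odd in $z$, and now its linear term vanishes. The Schwarz lemma gives
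$$R_k=O(|z|^3m_k^2)\tag{16}$$
on the disc. For real admissible $z$ outside the disc we have $\epsilon=O(zm_k)$, so (16) holds there too.

Now let $0<z\le1/M$. We have $\hat\theta_{k_0}-\theta_{k_0}=O(z^3)$. Both $\hat\theta_k$ and $F_k(\hat\theta_k)$ are $O(zm_k^2)$, by Lemma A.1 and (16). Carry each $\hat\theta_k$ forward to index $N$ by the exact recursion, and compare consecutive results using Lemma D.3 and the mean value theorem. This gives
$$|\hat\theta_N-\theta_N|\le Cz^2+C\sum_{k=k_0}^{N-1}z^3m_k^2\Big(1+\frac1{zm_k^2}\Big)=O(z^3M^3+z^2M).$$
Since $z\sigma_N=O(z/M)$, part (a) follows.

(b) Let $N'$ be the last index with $zm_{N'}\le1$. By (a) and the boundedness of $u$ and $v$, we have $\theta_{N'}=s(m_{N'})+O(1)$. For $k\ge N'$, (2) and (12) give
$$\theta_{k+1}-\theta_k=s(m_k+1)-s(m_k)+O(1/m_k),$$
because $|\partial_t\arctan(zt)|\le1/(2t)$. Summing over $N'\le k<N$ proves (b). ∎

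### D.4. Eigenvalues of the Separable Part

**Proposition D.5.** *Estimate (5) holds for $\tau_n^0$. There is also $c_*>0$ such that $\tau_n^0\ge M$ and $\tau_n^0\asymp N^2/n$ whenever $N$ is large and $n\le c_*N$.*

*Proof.* Write $\tau=\tau_n^0$ and $\vartheta=(n-\frac12)\pi$, and take $N$ large.

**Case 1: $\tau\ge M$.** Put $z=1/\tau$ and evaluate all functions at $m=M$. Since $\vartheta=\theta_N=O(zM^2)$, the quantity $zM^2$ is bounded below. Hence $\epsilon\asymp zM$.

Proposition D.4(a) gives $\eta^+=\vartheta+O(\epsilon^3)$. The map $H_N$ fixes $\vartheta$ and has derivative $\asymp1$, so Lemma D.2 gives the same estimate for $\eta^-$. Averaging and using (15), we obtain
$$\vartheta=\phi+v+u''/8+O(\epsilon^3).$$
In particular $\phi-\vartheta=O(\epsilon^2)$, so $\mathsf S=O(\epsilon^2)$ and $\mathsf C=-1+O(\epsilon^4)$. By (14),
$$v+\frac{u''}8=z\Big(-\frac\mu2-\frac\alpha6+\frac\alpha4\Big)+O(\epsilon^4)=\frac{\gamma z}2+O(\epsilon^4).$$
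Since $\Theta'(j_n)=1$ by (6), Lemma A.1 yields
$$s=j_n-\gamma z/2+O(\epsilon^3).$$
It follows that $n\asymp s\asymp zM^2$. Thus $\epsilon\asymp n/N$ and $zn\asymp\epsilon^2$.

By definition, $\tau=M\Psi(s/M)$. Also $M^2/(2s)=z^{-1}(1+O(\epsilon^2))$. Lemma A.2 now gives
$$\tau-M\Psi(j_n/M)=\frac{M^2(j_n-s)}{2sj_n}+O(|j_n-s|)=\frac\gamma{2j_n}+O(\epsilon),$$
as required.

**Case 2: $\tau<M$.** Put $G(\xi)=M\Phi(\xi/M)$. For $1/z_0\le\xi\le M$, Proposition D.4(b) says that
$$\theta_N(1/\xi)=G(\xi)+O(1+\log(M/\xi)).$$
For $0<t\le2\xi$ we have $-G'(t)=\frac12\log(1+M^2/t^2)\ge c(1+\log(M/\xi))$. Recall also that $j_n-\vartheta=O(1)$. Hence there is a constant $R$ such that, with $T=\max(2R,1/z_0)$,
$$G(\xi+R)<\theta_N(1/\xi)+j_n-\vartheta<G(\xi-R)\qquad(T\le\xi\le M).$$

If $\tau\ge T$, take $\xi=\tau$ to obtain $|\tau-M\Psi(j_n/M)|\le R$. If $\tau<T$, Lemma D.1 gives $\theta_N(1/T)<\vartheta$. Then $j_n>G(T+R)$, so both $\tau$ and $M\Psi(j_n/M)$ lie in $[0,T+R]$.

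In either situation $j_n>G(2M)=M\Phi(2)$. Thus Case 2 occurs only when $n>c_*N$ for a constant $c_*>0$, and there an error $O(1)$ is $O(n/N)$. ∎

### D.5. The Bounded Remainder

*Proof of Theorem 5.2.* By (4) and the Schur test, $\|E\|=O(1)$. Weyl's inequality therefore proves (5) for $n\ge cN$, for any fixed $c>0$.

Let $n\le cN$ with $c$ small. Proposition D.5, (7) and $j_{n+1}-j_n\asymp1$ show that the distance $\Gamma$ from $\tau_n^0$ to the other eigenvalues is at least $c'N^2/n^2$. After decreasing $c$, we have $\Gamma>4\|E\|$.

Along the path $i(A^{\rm sep}+tE)$, $0\le t\le1$, the $n$-th eigenvalue stays at distance at least $\Gamma/2$ from the others. Its second derivative in $t$ has modulus at most $4\|E\|^2/\Gamma$. Thus, for the normalized eigenvector $f$ in (11),
$$\tau_n^{(N)}=\tau_n^0+\langle iEf,f\rangle+O(n^2/N^2).\tag{17}$$

Put $z=1/\tau_n^0\asymp n/N^2$. The argument of $f_k$ is $-\theta_k-\sum_{l\le k}\ell_l$. For $k\ge k_0$, (12) and Proposition D.4(a) give
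$$|\theta_{k+1}-\theta_k|\le\ell_k+C(|\theta_k|+\ell_k)/m_k=O(zm_k).$$
For $k\le k_0$, both $\theta_k$ and $\ell_k$ are $O(z)$. Consecutive arguments therefore differ by $O(zN)$. Since $E$ is real and skew-symmetric,
$$|\langle iEf,f\rangle|\le\sum_{k,l}|E_{kl}|\,|\operatorname{Im}(f_l\overline{f_k})|\le CzN\sum_{k,l}|k-l|\,|E_{kl}|\,|f_k||f_l|.$$
By (4), this is $O(zN)=O(n/N)$. Together with (17) and Proposition D.5, it proves (5). ∎

## E. The Proofs of Corollary 5.3 and Proposition 5.4

*Proof of Corollary 5.3.* Comparing derivatives by Bernoulli's inequality gives $\arctan\xi>\xi(1+2\xi^2/3)^{-1/2}$ for $\xi>0$. Integrating gives
$$\Phi(y)>\tfrac12\big(\sqrt{9y^2+6}-3y\big).$$
Hence $r(\sigma)=\Psi(\sigma)-\frac1{2\sigma}+\frac\sigma3$ is positive on $(0,\pi/2)$. It is also positive on $[\pi/2,\pi]$, where $\Psi=0$. By (7), $r(\sigma)\asymp\sigma^3$ on $(0,\pi]$.

By Theorem 5.2, the remainder in the corollary is $Mr(j_n/M)+O(n/N)$, and its first term is $\asymp n^3/N^2$. This proves the bound and the sufficiency of $n=o(N^{2/3})$. If $n\ge cN^{2/3}$ along a subsequence, the first term is bounded below and dominates $n/N$. This proves necessity. ∎

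*Proof of Proposition 5.4.* Here $\alpha=\beta=\delta=\gamma=0$ and $g=x$. By (1) and (2), $\rho_k$ is a positive constant. Therefore $d_k\asymp\psi_k^2\asymp k+1$ and
$$\zeta_k=\psi_k\prod_{l<k}(1+izd_l).$$
Take $z=1/\tau_n^0\asymp n/N^2$.

By (3), $\sum_{k<N}d_k=M^2/2+O(1/M)$. Applying (2) and the midpoint rule to $\arctan(zt)-zt$, we obtain
$$j_n=\sum_{k<N}\ell_k=s(M)+O(z/M+z^3M^2).$$
Lemma A.2 then gives
$$\tau_n^0-M\Psi(j_n/M)=O\Big(\frac1{nN}+\frac n{N^2}\Big)=o(n/N).$$

The matrix $E$ is tridiagonal, with $E_{k,k-1}=a_k/2\asymp1$. The normalized vector (11) satisfies $|f_k|\asymp\sqrt{k+1}/N$. Since $\ell_k\asymp z(k+1)$ and $zN\to0$,
$$|\langle iEf,f\rangle|=\sum_{k=1}^{N-1}a_k|f_k||f_{k-1}|\sin(\ell_{k-1}+\ell_k)\asymp zN\asymp n/N.$$
The claim follows from (17). ∎

## F. The Proof of Theorem 5.1

We first record how $D$ changes with the weight. Suppose $|\log(w_2/w_1)|\le\eta$. Let $\mathcal G$ be the Gram matrix in $L^2(w_2)$ of the first $N$ orthonormal polynomials of $w_1$. Its eigenvalues lie in $[e^{-\eta},e^\eta]$. Orthonormalizing by $\mathcal G^{-1/2}$ shows that
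$$D(w_2)\ \text{is orthogonally similar to}\ \mathcal G^{-1/2}D(w_1)\mathcal G^{1/2}.\tag{18}$$

**Lemma F.1.** *For $0\le r<N$, the matrix $D$ is the sum of a matrix of rank at most $r$ and a matrix of norm at most $CN^2/(r+1)$. Here $C$ depends only on $\alpha$, $\beta$ and an upper bound for $\|V\|_\infty$.*

*Proof.* By (18), we may take $V=0$. Then $D_{kl}=\varphi_k\psi_l$ for $k>l$, and $D_{kk}=k$. Divide the indices into $r+1$ consecutive blocks of size at most $B=\lceil N/(r+1)\rceil$. The part of $D$ outside the diagonal blocks has rank at most $r$.

Consider row $k$ of a diagonal block. If $k\le2B$, its squared norm is at most $k^2+2d_k\rho_kK_k=O(N^2B)$, by (2) and (3).

If $k>2B$, its entries have $l>k/2$. For large $k$ they satisfy $D_{kl}^2=4d_kd_l\rho_k/\rho_l=O(k^2)$ when $l<k$, because $\rho_{l+1}/\rho_l=1+O(1/l)$. The finitely many remaining rows have bounded norm.

Every such row thus has squared norm $O(N^2B)$, and every diagonal block has norm $O(NB)$. ∎

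*Proof of Theorem 5.1.* Fix $0<\eta\le1/64$, and choose a polynomial $V_1$ with $\|V-V_1\|_\infty\le\eta$. Let $w_1$ be its weight, and put $Q_l=N\Psi(j_l/N)$.

Theorem 5.2 and Lemma A.2 give
$$\max(\tau_l(w_1),0)=Q_l+O_\eta(N/l)\qquad(1\le l\le N).$$
For $l>N/2$, this holds because the left side is zero and $j_l/N\ge\pi/2-O(1/N)$, so that $Q_l=O(1)$.

Given $n\le N/2$, take $r=\lfloor\sqrt\eta\,n\rfloor$, so that $4r\le n/2$. Apply (18) and Lemma F.1. After an orthogonal similarity, the skew-symmetric parts for $w$ and $w_1$ differ by a matrix of rank at most $4r$ plus a matrix of norm at most
$$C\eta N^2/(r+1)\le C\sqrt\eta\,N^2/n.$$
The constant $C$ is independent of $\eta$. Weyl's inequalities give
$$\tau_{n+4r}(w_1)-C\sqrt\eta\,\frac{N^2}n\le\tau_n(w)\le\tau_{n-4r}(w_1)+C\sqrt\eta\,\frac{N^2}n.$$
Since $\tau_n(w)\ge0$, we may replace $\tau_{n+4r}(w_1)$ by its positive part.

Lemmas A.1 and A.2 give $|Q_{n\pm4r}-Q_n|\le CrN^2/n^2\le C\sqrt\eta\,N^2/n$. Therefore
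$$\max_{1\le n\le N/2}\frac n{N^2}\,|\tau_n(w)-Q_n|\le C\sqrt\eta+O_\eta(1/N).$$
Let $N\to\infty$ and then $\eta\to0$. ∎
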